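\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,algorithm,algpseudocode}
\newcommand{\real}{\mathbb{R}}
\newcommand{\mat}[1]{\mathtt{#1}}
\newcommand{\supp}{\mathtt{supp}}
\newcommand{\norm}[1]{\|#1\|}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\title{Output-Sensitive Non-Negative Quadratic Programming\\ for Proximity Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cheng and Wong analyzed a method for non-negative quadratic programming that
calls a solver repeatedly on small sets of variables. Under an assumption on the
step lengths with parameter $\lambda$, they showed that
$O(\lambda\sqrt{\nu\log\nu})$ calls halve the gap to the optimum, where $\nu$ is
the number of variables. We remove both the assumption and the dependence on
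$\nu$ for the proximity graph problem of Zhang et al., which has $\nu=n(n-1)/2$
variables for $n$ points. In any dimension, for a fixed ratio of the two penalty
parameters, a new rule for freeing variables halves the gap in $O(\sqrt{k})$
calls on $O(k)$ variables each, where $k$ is the largest number of edges in an
intermediate graph. If these graphs have bounded arboricity, $O(1)$ calls
suffice. In any fixed dimension, \emph{one} call on $O(k_*)$ variables gives the
\emph{exact} optimum, where $k_*$ is the number of edges in the optimal graph.
This needs no assumption on the distribution of the points, and it leads to a
high-accuracy algorithm that runs in $(n+k_*)^{1+o(1)}$ time.
\end{abstract}

\section{Introduction}

This paper is about minimizing a convex quadratic function $f$ of $\nu$
non-negative variables when the solution is sparse. A natural approach is to fix
most variables at zero, hand the others to a solver, and revise the choice until
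the result is optimal. We ask how many calls of the solver are needed, and how
large they must be.

Our main problem is the construction of the proximity graph of Zhang, Huang, Hou,
and Liu~\cite{ZHL}, called the ZHLG problem in~\cite{CW}. The input consists of
points $\mat{p}_1,\ldots,\mat{p}_n\in\real^d$ and parameters $\mu>0$ and
$\rho\geq0$. Let $c_{ij}=\norm{\mat{p}_i-\mat{p}_j}^2$, and let $\mat{U}$ be the
vertex-edge incidence matrix of the complete graph on the points. We seek edge
weights $x_{ij}\geq0$ that minimize
\begin{equation}
f(\mat{x})=\sum_{i<j}c_{ij}x_{ij}+\frac{\mu}{2}\norm{\mat{Ux}-1_n}^2
+\frac{\rho}{2}\norm{\mat{x}}^2. \label{eq:f}
\end{equation}
The original formulation has a factor $1/d$ in the first term, which we absorb
into $\mu$ and $\rho$. The output graph consists of the edges with positive
weights.

The second problem is non-negative least squares (NNLS), where
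$f(\mat{x})=\norm{\mat{Ax}-\mat{b}}^2$. In image deblurring, $\mat{b}$ is the
observed image and $\mat{A}$ is a non-negative matrix that spreads each pixel
over a small window.

Throughout, $\mat{x}_*$ is an optimal solution and $k_*$ is its number of
positive coordinates. The \emph{gap} of $\mat{x}$ is $f(\mat{x})-f(\mat{x}_*)$.
For a run of an iterative method, $k$ is the largest number of positive
coordinates in an iterate. We write $T(m)$ for the time to set up and solve a
convex quadratic program with at most $m$ variables and $O(m)$ constraints.

\subsection{Related work}

\paragraph{Iterative methods}
The closest work is the analysis of the algorithm SolveNNQ by Cheng and
Wong~\cite{CW}. In a typical iteration, SolveNNQ keeps the positive variables of
the current solution $\mat{x}_r$ and frees the $\tau$ variables with the most
negative gradient coordinates. Their main theorem~\cite[Theorem~1]{CW} covers
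ZHLG and NNLS. It assumes that a preset number of iterations is not exceeded, and
that an exact line search from $\mat{x}_r$ in a certain direction always travels
a distance of at least $\norm{\mat{x}_r-\mat{x}_*}/\lambda$. It concludes that
the gap halves every $O(\lambda\sqrt{\nu\log\nu})$ iterations, each taking
$T(k+\beta_0)+O(k\nu)$ time for a parameter $\beta_0>\tau$. The initialization
for ZHLG takes $T(\beta_0)+O(n^4)$ time. They ask for better convergence under
weaker assumptions. They also treat the proximity graph of Daitch et
al.~\cite{DKS}, and in a later paper, compressed sensing~\cite{CW2}.

Zhang et al.~\cite{ZHL} solve \eqref{eq:f} by a cutting plane method. Linear
convergence of greedy methods that re-optimize over the selected variables was
proved by Shalev-Shwartz et al.~\cite{SSZ} and, over cones, by Locatello et
al.~\cite{LTRJ}. For ZHLG with a fixed ratio $\mu/\rho$, the argument
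in~\cite{SSZ} halves the gap in $O(k_*)$ iterations. Clarkson's
algorithm~\cite{Cl} needs no assumption on conditioning, but the size of its
subproblems is quadratic in the size of a basis. This saves nothing once the
graphs have $\Omega(n)$ edges.

\paragraph{Methods on the complete graph}
For a fixed ratio $\mu/\rho$, the condition number of \eqref{eq:f} is
$\Theta(n)$. An accelerated projected gradient method~\cite{Ne} therefore halves
the gap in $O(\sqrt n)$ steps, but it works on all $\nu$ variables. The problem
is also a flow problem with convex costs, so the almost-linear time flow
algorithms~\cite{CKL,BCK} solve it to high accuracy in $n^{2+o(1)}$ time once the
distances are known. We are not aware of an earlier bound that is almost linear
in $n+k_*$.

\paragraph{Locating the optimal edges}
Eppstein~\cite{Ep} proved that a shortest cycle cover of points in a fixed
dimension lies in the intersection graph of their nearest neighbor balls. His
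proof views the dual variables as radii of disjoint balls. We also view dual
variables as balls. In our problem, however, the balls overlap when $\rho>0$, and
the dual variables can be negative because squared distances violate the triangle
inequality.

The ZHLG problem is a relaxation of quadratically regularized transport from a
point set to itself with self-loops forbidden. For that problem, S.~Zhang et
al.~\cite{ZMMS} use a finitely convergent active set method that starts from a
nearest neighbor graph. Su et al.~\cite{SFK} give rules for safely discarding
variables in unbalanced transport. The concentration of quadratically regularized
transport plans has been quantified by Wiesel and Xu~\cite{WX}, who include
self-transport, and locally under regularity assumptions in~\cite{GGK,GN}. In
these concentration results a point may be transported to itself. In ZHLG an
outlier may have to use a long edge.

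\paragraph{Our contributions}
We replace the conditional bound of~\cite[Theorem~1]{CW} for ZHLG by two results
that assume nothing about the step lengths or the number of iterations.

Theorem~\ref{thm:any} holds in every dimension when $\rho>0$. We free edges in
order of violation, but we limit the load placed on each point. For a fixed ratio
$\mu/\rho$, the gap halves every $O(\sqrt k)$ iterations, and every $O(1)$
iterations if the intermediate graphs have bounded arboricity. An iteration takes
$T(7k)+O(\nu\log n)$ time.

Theorem~\ref{thm:fixed} is our main result. For fixed $d$, we find in
$O(n\log^{d+1}n+k_*\log n)$ time a set of $O(k_*)$ edges that contains the
optimal graph. A single call of the solver then returns the exact optimum. The
hidden constants do not depend on $\mu$, $\rho$, or the points. The size of the
call is optimal up to a constant factor. With a flow algorithm as the solver, the
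total time for high accuracy is $(n+k_*)^{1+o(1)}$ (Corollary~\ref{cor:flow}).

Section~\ref{sec:nnls} adds two elementary observations on NNLS. For deblurring
with a window of fixed size, one call on $O(k_*)$ variables is again exact. For
an arbitrary matrix we keep the step length assumption, applied to one particular
direction, and lower the bound to $O(\lambda\sqrt{\lceil k_*/\tau\rceil})$. We do
not treat the graph of Daitch et al., and we report no experiments.

\section{Algorithm}

\paragraph{Notation}
Vectors and matrices are set in typewriter font and their coordinates in italics.
Edges are unordered pairs $ij$. The support $\supp(\mat{x})$ is the set of indices
of the non-zero coordinates of $\mat{x}$; for ZHLG we regard it as a graph. In
this graph, $\deg(i)$ is the number of neighbors of $i$, and
$w_i=\sum_{j\neq i}x_{ij}$ is the weighted degree. Arithmetic operations have unit
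cost.

\paragraph{KKT conditions}
Given a set $W$ of \emph{free} variables, the solver minimizes $f$ over the
non-negative vectors with support in $W$. The complement of $W$ is the active set
of~\cite{CW}. At the returned solution $\mat{x}$, the gradient
$\mat{v}=\nabla f(\mat{x})$ is non-negative on $W$ and zero on $\supp(\mat{x})$.
A variable $e$ is \emph{violated} if $v_e<0$, and its \emph{violation} is
$g_e=-v_e$. The solution is optimal for the whole problem if and only if no
variable is violated. For ZHLG,
\begin{equation}
v_{ij}=c_{ij}+\rho x_{ij}-u_i-u_j,\qquad\text{where } u_i=\mu(1-w_i),
\label{eq:grad}
\end{equation}
and for every vector $\mat{z}$,
\begin{equation}
f(\mat{x})-f(\mat{x}+\mat{z})=-\langle\mat{v},\mat{z}\rangle
-\frac{\mu}{2}\norm{\mat{Uz}}^2-\frac{\rho}{2}\norm{\mat{z}}^2. \label{eq:expand}
\end{equation}

\paragraph{Algorithm specification}
The most violated edges may all share one endpoint. Freeing them all is then
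little better than freeing one, unless that endpoint can give up weight on its
current edges. We measure this ability by the \emph{capacity}
\[
\kappa_i(t)=\sum_{j\neq i}\min\{t,\rho x_{ij}\},\qquad t\geq0.
\]
Algorithm~\ref{alg:solve} uses it to select the edges to be freed. The violations
and capacities in iteration $r$ are those of $\mat{x}_r$.

\begin{algorithm}[ht]
\caption{SolveZHLG$(W_1)$}
\label{alg:solve}
\begin{algorithmic}[1]
\For{$r=1,2,\ldots$}
\State $\mat{x}_r\gets$ solution returned by the solver for the free set $W_r$
\State \textbf{if} no edge is violated \textbf{then return} $\mat{x}_r$
\State $F_r\gets\emptyset$; $L_i\gets0$ for all $i\in[n]$
\For{each violated edge $ij$ in non-increasing order of $g_{ij}$}
\If{$L_i\leq\kappa_i(g_{ij})$ and $L_j\leq\kappa_j(g_{ij})$} \label{line:test}
\State insert $ij$ into $F_r$; add $g_{ij}$ to both $L_i$ and $L_j$
\EndIf
\EndFor
\State $W_{r+1}\gets\supp(\mat{x}_r)\cup F_r$
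\EndFor
\end{algorithmic}
\end{algorithm}

\paragraph{Initialization}
In general we start with $W_1=\emptyset$, so $\mat{x}_1$ is the zero vector. When
$d$ is fixed, we compute $W_1$ by a variant of the cone construction behind Yao
graphs and $\Theta$-graphs~\cite{Yao,NS}. Cover $\real^d$ by a constant number of
closed simplicial cones with apex at the origin, such that the angle between any
two non-zero vectors in a cone has cosine at least $9/10$~\cite[Chapter~5]{NS}.
Fix a unit vector $\mat{n}_C$ in each cone $C$. The \emph{depth} of a point
$\mat{p}_a$ in $\mat{p}_j+C$ is $\langle\mat{p}_a-\mat{p}_j,\mat{n}_C\rangle$. It
lies between $\frac{9}{10}\norm{\mat{p}_a-\mat{p}_j}$ and
$\norm{\mat{p}_a-\mat{p}_j}$. Define
\[
\omega(t)=\begin{cases}0,&t\leq0,\\ \min\{1,t/\rho\},&t>0,\end{cases}
\qquad\qquad \Gamma=23\bigl(1+2^{d+1}(80\sqrt d+1)^d\bigr),
\]
where $t/0=\infty$. Algorithm~\ref{alg:scan} scans each cone until the budget
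$\Gamma$ is spent.

\begin{algorithm}[ht]
\caption{ConeScan}
\label{alg:scan}
\begin{algorithmic}[1]
\State $W_1\gets\emptyset$
\For{each $j\in[n]$ and each cone $C$}
\State $B\gets0$
\For{each $a\neq j$ with $\mat{p}_a\in\mat{p}_j+C$ in non-decreasing order of depth}
\State \textbf{if} $B>\Gamma$ or the depth of $\mat{p}_a$ is at least
$\sqrt{2\mu}$ \textbf{then} end this scan \label{line:stop}
\State \textbf{if} $c_{aj}<2\mu$ \textbf{then} insert $aj$ into $W_1$
\State $B\gets B+\omega(c_{aj})$
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

A nearest neighbor graph cannot replace the cones. Take $\mu=1$, $\rho=0$,
$\mat{p}_1=(0,0)$, and $\mat{p}_2=(1,0)$. Place the other $n-2\geq3$ points on a
regular polygon with center $(\frac12,\frac45)$ and a tiny side length
$\sqrt\varepsilon$. By \eqref{eq:grad}, it is optimal to give weight $1/2$ to the
edge $\mat{p}_1\mat{p}_2$ and weight $1/2-\varepsilon/4$ to each side of the
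polygon. This graph has $n-1$ edges, yet $\mat{p}_1$ and $\mat{p}_2$ are each
other's \emph{farthest} neighbors.

\section{Analysis for ZHLG in any dimension}

Assume in this section that $\rho>0$. Fix an iteration $r$ in which some edge is
violated, and write $\mat{x}=\mat{x}_r$. Let $L_i$ denote the load of $i$ at the
end of the iteration, and let $G=\sum_{ij\in F_r}g_{ij}^2$. We compare both the
gap and the progress with $G$. As in the usual dual analysis of greedy matching,
we begin by covering the rejected edges with thresholds at the vertices.

\begin{lemma}
\label{lem:threshold}
There are $\theta_1,\ldots,\theta_n\geq0$ with the following properties.
\begin{enumerate}[(i)]
\item $g_{ij}\leq\theta_i+\theta_j$ for every violated edge $ij\notin F_r$.
\item $0\leq L_i-\kappa_i(\theta_i)\leq\theta_i$ for every $i$.
\item $\sum_i\theta_i^2\leq2G$ and $\sum_i\theta_i\kappa_i(\theta_i)\leq2G$.
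\end{enumerate}
\end{lemma}
\begin{proof}
If no edge of $F_r$ is incident to $i$, set $\theta_i=0$. Then (ii) holds, and
the test in line~\ref{line:test} never fails at $i$. Otherwise, let $\gamma$ be
the violation of the last edge accepted at $i$. The function $\kappa_i$ is
continuous and non-decreasing, and $\kappa_i(0)=0$. Let $\theta_i$ be the largest
$t\in[0,\gamma]$ with $\kappa_i(t)\leq L_i$. If $\theta_i<\gamma$, then
$\kappa_i(\theta_i)=L_i$. If $\theta_i=\gamma$, the test passed by the last edge
gives $L_i-\gamma\leq\kappa_i(\gamma)$. This proves (ii).

Suppose that an edge $ij$ fails the test at $i$. All later edges at $i$ fail too,
as their violations are no larger. Hence $g_{ij}\leq\gamma$ and
$\kappa_i(g_{ij})<L_i$. So $g_{ij}\leq\theta_i$, which proves (i).

Every edge accepted at $i$ has violation at least $\theta_i$. Therefore
$\theta_i\leq L_i$ and $\sum_i\theta_iL_i\leq2G$. Together with
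$\kappa_i(\theta_i)\leq L_i$, this proves (iii).
\end{proof}

\begin{lemma}
\label{lem:gap}
$f(\mat{x}_r)-f(\mat{x}_*)\leq\bigl(\frac1\mu+\frac{5}{2\rho}\bigr)G$.
\end{lemma}
\begin{proof}
Let $\mat{z}=\mat{x}_*-\mat{x}$ and $\theta=(\theta_1,\ldots,\theta_n)$. Adding
and subtracting $\langle\theta,\mat{Uz}\rangle$ in \eqref{eq:expand} gives
\[
f(\mat{x})-f(\mat{x}_*)=\Bigl(\langle\theta,\mat{Uz}\rangle
-\frac\mu2\norm{\mat{Uz}}^2\Bigr)
+\sum_{i<j}\Bigl(-(v_{ij}+\theta_i+\theta_j)z_{ij}-\frac\rho2z_{ij}^2\Bigr).
\]
The first bracket is at most $\norm{\theta}^2/(2\mu)\leq G/\mu$. There are three
kinds of edges in the sum.
\begin{itemize}
\item If $ij\in F_r$, then $z_{ij}\geq0$, and the term is at most
$g_{ij}z_{ij}-\frac\rho2z_{ij}^2\leq g_{ij}^2/(2\rho)$. These terms sum to at most
$G/(2\rho)$.
\item If $ij\notin F_r\cup\supp(\mat{x})$, then $z_{ij}\geq0$, and
$v_{ij}+\theta_i+\theta_j\geq0$ by Lemma~\ref{lem:threshold}(i). The term is not
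positive.
\item If $ij\in\supp(\mat{x})$, then $v_{ij}=0$ and $z_{ij}\geq-x_{ij}$. We split
the term between $i$ and $j$. The share of $i$ is
$-\theta_iz_{ij}-\frac\rho4z_{ij}^2\leq\min\{\theta_i^2/\rho,\theta_ix_{ij}\}$.
All shares sum to at most $\sum_i\theta_i\kappa_i(\theta_i)/\rho\leq2G/\rho$.
\end{itemize}
Adding the bounds proves the lemma.
\end{proof}

Next we build a descent direction. It raises the new edges and lowers the current
ones, so that most of the change in each weighted degree cancels.

\begin{lemma}
\label{lem:progress}
Suppose that $\supp(\mat{x}_r)$ has an orientation with all out-degrees at most
$\alpha$. Then $f(\mat{x}_r)-f(\mat{x}_{r+1})\geq G/(8\mu(\alpha+1)+6\rho)$.
\end{lemma}
\begin{proof}
For each ordered pair $(i,j)$ of distinct indices, let
$\sigma(i,j)=\min\{\theta_i,\rho x_{ij}\}$. Then
$\sum_j\sigma(i,j)=\kappa_i(\theta_i)$, and $\sum_{i,j}\sigma(i,j)^2\leq2G$ by
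Lemma~\ref{lem:threshold}(iii). Set $z_{ij}=g_{ij}$ for $ij\in F_r$. Set
$z_{ij}=-\sigma(j,i)$ for each edge of $\supp(\mat{x})$ that is oriented from $i$
to $j$. The other coordinates of $\mat{z}$ are zero. We have
$\langle\mat{v},\mat{z}\rangle=-G$ and $\norm{\mat{z}}^2\leq3G$. Moreover,
\[
(\mat{Uz})_i=\bigl(L_i-\kappa_i(\theta_i)\bigr)
+\sum_{j:\,i\to j}\bigl(\sigma(i,j)-\sigma(j,i)\bigr).
\]
There are at most $\alpha+1$ brackets on the right. By the Cauchy--Schwarz
inequality and Lemma~\ref{lem:threshold},
\[
\norm{\mat{Uz}}^2\leq(\alpha+1)\Bigl(\sum_i\theta_i^2
+\sum_{i,j}\sigma(i,j)^2\Bigr)\leq4(\alpha+1)G.
\]
Let $\eta=1/(4\mu(\alpha+1)+3\rho)$. Since $\eta\leq1/\rho$, the vector
$\mat{x}+\eta\mat{z}$ is non-negative, and its support lies in $W_{r+1}$. By
\eqref{eq:expand},
\[
f(\mat{x}_r)-f(\mat{x}_{r+1})\geq
\eta G-\eta^2\Bigl(2\mu(\alpha+1)+\frac{3\rho}{2}\Bigr)G=\frac{\eta G}{2}.\qedhere
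\]
\end{proof}

\begin{theorem}
\label{thm:any}
Run \emph{SolveZHLG}$(\emptyset)$ on any $n$ points in $\real^d$ with
$\mu,\rho>0$, and let $k=\max_r|\supp(\mat{x}_r)|$. Let $\alpha_r$ be the least
maximum out-degree of an orientation of $\supp(\mat{x}_r)$. Then
$\alpha_r\leq\sqrt{2k}$, and whenever $\mat{x}_r$ is not optimal,
\[
\frac{f(\mat{x}_{r+1})-f(\mat{x}_*)}{f(\mat{x}_r)-f(\mat{x}_*)}\leq
1-\frac{1}{(\alpha_r+1)(8+20\mu/\rho)+15+6\rho/\mu}.
\]
In particular, for a fixed ratio $\mu/\rho$, the gap halves every $O(\sqrt k)$
iterations, and every $O(1)$ iterations if the graphs $\supp(\mat{x}_r)$ have
bounded arboricity. The initialization takes $O(dn^2)$ time, and each iteration
takes $T(7k)+O(n^2\log n)$ time.
\end{theorem}
\begin{proof}
The inequality follows from Lemmas~\ref{lem:gap} and~\ref{lem:progress}. A graph
with at most $k$ edges has a vertex of degree at most $\sqrt{2k}$. Orienting the
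edges away from this vertex, deleting it, and repeating shows that
$\alpha_r\leq\sqrt{2k}$. A forest can be oriented with out-degrees at most one,
so $\alpha_r$ is also at most the arboricity.

We bound $|F_r|$. Suppose that $m$ edges are accepted at $i$, the last with
violation $\gamma$. The test in line~\ref{line:test} gives
$(m-1)\gamma\leq\kappa_i(\gamma)\leq\deg(i)\gamma$, so $m\leq\deg(i)+1$. Hence at
most $4k$ edges of $F_r$ have an endpoint of positive degree in
$\supp(\mat{x}_r)$. The other edges of $F_r$ form a matching, and each has
$c_{ij}<2\mu$ by \eqref{eq:grad}. They are free in the next call, so they are not
violated at $\mat{x}_{r+1}$. Each of them therefore has an endpoint of positive
degree in $\supp(\mat{x}_{r+1})$, and there are at most $2k$ of them. It follows
that $|W_{r+1}|\leq7k$.

The initialization only computes the $c_{ij}$. An iteration evaluates
\eqref{eq:grad} and sorts the violations in $O(n^2\log n)$ time. After sorting the
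weights at each vertex and forming prefix sums, we can evaluate a capacity in
$O(\log n)$ time.
\end{proof}

\section{Analysis for ZHLG in a fixed dimension}

We now allow $\rho=0$, in which case we require the points to be distinct. Hidden
constants depend on $d$ only. Fix any optimal solution $\mat{x}_*$. In this
section, $x_{ij}$, $w_i$, $u_i$, and $\deg(i)$ refer to $\mat{x}_*$. By
\eqref{eq:grad},
\begin{equation}
u_i+u_j-c_{ij}\leq\rho x_{ij},\quad\text{with equality if }x_{ij}>0.
\label{eq:kkt}
\end{equation}
If $u_i<0$, then $w_i>1$. If $u_i>0$, then $w_i<1$, and so \eqref{eq:kkt} gives
\begin{equation}
\sum_{j\neq i}\max\{0,u_i+u_j-c_{ij}\}\leq\rho\qquad\text{whenever }u_i>0.
\label{eq:budget}
\end{equation}

\subsection{The dual balls}

For $\mat{q}\in\real^d$, define $\pi_i(\mat{q})=u_i-\norm{\mat{p}_i-\mat{q}}^2$.
It is positive exactly when $u_i>0$ and $\mat{q}$ lies in the open ball with
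center $\mat{p}_i$ and radius $\sqrt{u_i}$. We show that no point lies deep inside
many of these balls. We will use three properties of $\omega$. It is
non-decreasing; $\omega(ct)\leq c\,\omega(t)$ for $c\geq1$; and if some positive
numbers sum to at most $\rho$, their $\omega$-values sum to at most~1.

\begin{lemma}
\label{lem:ply}
For every $\mat{q}\in\real^d$, $\sum_{i=1}^n\omega(\pi_i(\mat{q}))\leq2^{d+1}$.
\end{lemma}
\begin{proof}
Divide the indices with $\pi_i(\mat{q})>0$ into at most $2^d$ groups according to
a closed orthant that contains $\mat{p}_i-\mat{q}$. Take a group and one of its
members $i$. Every other member $j$ satisfies
\[
u_i+u_j-c_{ij}=\pi_i(\mat{q})+\pi_j(\mat{q})
+2\langle\mat{p}_i-\mat{q},\mat{p}_j-\mat{q}\rangle\geq\pi_j(\mat{q}).
\]
As $u_i>0$, these values $\pi_j(\mat{q})$ sum to at most $\rho$ by
\eqref{eq:budget}. So the other members contribute at most 1 in total, and $i$
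contributes at most 1.
\end{proof}

The next lemma lets us apply Lemma~\ref{lem:ply} at a few grid vertices only. Its
second bound shrinks as $\mat{q}$ approaches a chosen vertex. This is what makes
our results independent of the spread of the points.

\begin{lemma}
\label{lem:corner}
Take an axis-parallel grid of cubes with side length $h$, a vertex $\mat{o}$ of
the grid, and a point $\mat{q}$ in a cube $Q$ of the grid. For every $i$, some
corner $\mat{y}$ of $Q$ satisfies
\[
\pi_i(\mat{y})\geq\pi_i(\mat{q})
-\min\bigl\{dh^2/4,\ \sqrt d\,h\norm{\mat{q}-\mat{o}}\bigr\}.
\]
\end{lemma}
\begin{proof}
Round each coordinate of $\mat{q}$ up or down at random to obtain a corner
$\mat{y}$ of $Q$ with mean $\mat{q}$. Then
$\mathrm{E}[\pi_i(\mat{y})]=\pi_i(\mat{q})-\mathrm{E}\norm{\mat{y}-\mat{q}}^2$.
The $m$-th coordinate of $\mat{y}$ has variance $\xi(h-\xi)$, where $\xi$ is the
distance from $q_m$ to the nearest grid value. This is at most $h^2/4$, and it is
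also at most $h\xi\leq h|q_m-o_m|$. Sum over $m$, and choose a corner at which
$\pi_i$ is at least its mean.
\end{proof}

\subsection{ConeScan finds every optimal edge}

We show that the cone around an optimal edge contains little $\omega$-weight. The
points in it whose dual values are not too negative are limited by
\eqref{eq:budget}. The other points have weighted degree above one, and we charge
them to their neighbors, whose balls reach into the cone.

\begin{lemma}
\label{lem:cone}
Suppose that $x_{ij}>0$, $u_i\geq u_j$, and $\ell=\norm{\mat{p}_i-\mat{p}_j}>0$.
Let $C$ be a cone with $\mat{p}_i\in\mat{p}_j+C$. Let $P$ be the set of indices
$a\neq i$ with $\mat{p}_a\in\mat{p}_j+C$ and
$0<\norm{\mat{p}_a-\mat{p}_j}\leq10\ell/9$. Then
$\sum_{a\in P}\omega(c_{aj})\leq\Gamma$.
\end{lemma}
\begin{proof}
For $a\in P$, let $s_a=\norm{\mat{p}_a-\mat{p}_j}$ and $t_a=\ell s_a/20$. We claim
that
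\begin{equation}
\max\{\pi_i(\mat{p}_a),\pi_j(\mat{p}_a)\}\geq4t_a. \label{eq:cover}
\end{equation}
By \eqref{eq:kkt}, $u_i+u_j\geq\ell^2$, and hence $u_i\geq\ell^2/2$. The angle
condition on $C$ gives $c_{ai}\leq\ell^2+s_a^2-1.8\ell s_a$. If $s_a\leq\ell/2$,
then
\[
\pi_i(\mat{p}_a)+\pi_j(\mat{p}_a)\geq1.8\ell s_a-2s_a^2\geq0.8\ell s_a.
\]
Otherwise, $\xi=s_a/\ell$ lies in $[1/2,10/9]$. The convex function
$\xi+1/(2\xi)$ is below $1.6$ at both ends of this interval. Therefore
\[
\pi_i(\mat{p}_a)\geq\ell s_a\bigl(1.8-\xi-1/(2\xi)\bigr)\geq0.2\ell s_a.
\]
This proves \eqref{eq:cover}. Let $P_1=\{a\in P:u_a\geq-2t_a\}$ and
$P_2=P\setminus P_1$.

For each $a\in P_1$, \eqref{eq:cover} gives an index $b\in\{i,j\}$ with $u_b>0$
and $u_a+u_b-c_{ab}=u_a+\pi_b(\mat{p}_a)\geq2t_a$. Applying \eqref{eq:budget} to
these at most two indices $b$ yields $\sum_{a\in P_1}t_a\leq\rho$. Thus
$\sum_{a\in P_1}\omega(t_a)\leq1$.

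For $P_2$, take the grid with a vertex at $\mat{p}_j$ and side length
$h=\ell/(20\sqrt d)$. Let $V$ be the set of its vertices within distance $2\ell$
of $\mat{p}_j$. Then $|V|\leq(80\sqrt d+1)^d$, and $V$ includes all corners of
every cube that contains some $\mat{p}_a$ with $a\in P$. Let $a\in P_2$, and let
$b$ be a neighbor of $a$. By \eqref{eq:kkt},
$\pi_b(\mat{p}_a)=\rho x_{ab}-u_a>2t_a$. In particular, $u_b>0$ and $w_b<1$. Since
$\sqrt d\,hs_a=t_a$, Lemma~\ref{lem:corner} with $\mat{o}=\mat{p}_j$ gives a
vertex $\mat{y}\in V$ with $\pi_b(\mat{y})\geq t_a$. Using $w_a>1$ first and
Lemma~\ref{lem:ply} last, we get
\[
\sum_{a\in P_2}\omega(t_a)\leq\sum_{a\in P_2}\sum_{b\neq a}x_{ab}\,\omega(t_a)
\leq\sum_{b:\,u_b>0}w_b\sum_{\mat{y}\in V}\omega(\pi_b(\mat{y}))\leq2^{d+1}|V|.
\]
Finally, $c_{aj}=s_a^2\leq23t_a$ for all $a\in P$. Hence
$\sum_{a\in P}\omega(c_{aj})\leq23(1+2^{d+1}|V|)\leq\Gamma$.
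\end{proof}

\begin{lemma}
\label{lem:contain}
The set $W_1$ computed by \emph{ConeScan} contains $\supp(\mat{x}_*)$.
\end{lemma}
\begin{proof}
Suppose that $x_{ij}>0$ and $u_i\geq u_j$. Let $\ell=\norm{\mat{p}_i-\mat{p}_j}$.
As $w_i$ and $w_j$ are positive, \eqref{eq:kkt} gives $\ell^2\leq u_i+u_j<2\mu$.
Consider the scan from $\mat{p}_j$ of a cone that contains $\mat{p}_i$. The points
up to and including $\mat{p}_i$ have depth at most $\ell<\sqrt{2\mu}$, so they are
within distance $10\ell/9$ of $\mat{p}_j$. Those that coincide with $\mat{p}_j$
add nothing to $B$, which settles the case $\ell=0$. If $\ell>0$, the other points
before $\mat{p}_i$ add at most $\Gamma$ by Lemma~\ref{lem:cone}. So the scan
reaches $\mat{p}_i$ and inserts $ij$.
\end{proof}

\subsection{The size of the subproblem}

A scan is long only where the points are dense. We prove that the optimal graph
has high degrees in such places.

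\begin{lemma}
\label{lem:degree}
Let $\rho>0$ and $D\geq1$. Let $Q$ be an axis-parallel cube whose squared diameter
is at most $\min\{\mu,\rho/(8D)\}$. At most $4^{d+4}D$ indices $a$ satisfy both
$\mat{p}_a\in Q$ and $\deg(a)\leq D$.
\end{lemma}
\begin{proof}
Let $t=\rho/(8D)$. We cover these indices by three classes.

The indices with $u_a>\mu/2$ are pairwise adjacent by \eqref{eq:kkt}, so there are
at most $D+1$ of them.

Any two indices $a$ and $b$ with $u_a,u_b\geq t$ satisfy $u_a+u_b-c_{ab}\geq t$.
By \eqref{eq:budget}, there are at most $8D+1$ such indices.

Let $a$ be one of the remaining indices, so $u_a<t$ and $w_a\geq1/2$. Call an edge
\emph{heavy} if its weight is at least $1/(4D)$. As $\deg(a)\leq D$, the heavy
edges at $a$ have total weight at least $1/4$. For a heavy edge $ab$,
\eqref{eq:kkt} gives $\pi_b(\mat{p}_a)=\rho x_{ab}-u_a>t$, and so $w_b<1$. By
Lemma~\ref{lem:corner}, some corner $\mat{y}$ of $Q$ has $\pi_b(\mat{y})\geq t/2$,
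and hence $\omega(\pi_b(\mat{y}))\geq1/(16D)$. By Lemma~\ref{lem:ply}, at most
$2^d\cdot2^{d+1}\cdot16D=32\cdot4^dD$ indices $b$ arise in this way, over all $a$.
Each of them has weighted degree below one. So the third class has at most
$128\cdot4^dD$ members.

The three bounds sum to at most $4^{d+4}D$.
\end{proof}

Define the \emph{local density} $M_j$ to be the largest integer $m$ such that at
least $m$ indices $a$, counting $a=j$, satisfy
$\norm{\mat{p}_a-\mat{p}_j}^2\leq\min\{3\mu,\rho/m\}$. Note that
$1\leq M_j\leq n$.

\begin{lemma}
\label{lem:density}
For every $J\subseteq[n]$, $\sum_{j\in J}M_j=O(|J|+k_*)$.
\end{lemma}
\begin{proof}
If $\rho=0$, the points are distinct and every $M_j$ is 1. Assume that $\rho>0$.
In a grid of half-open cubes, call two cubes \emph{close} if their distance is at
most $\sqrt3$ times their diameter. Let $N=O(1)$ be the number of cubes close to a
given one, itself included. Let $m_0=2\cdot4^{d+4}N$.

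Fix an integer $m>m_0$, and take a grid whose cubes have squared diameter
$\min\{\mu,\rho/m\}$. Write $n_Q$ for the number of input points in a cube $Q$.
Assign each $j$ with $M_j\geq m$ to a most populated cube $Q$ among those close to
the cube of $\mat{p}_j$. By the definition of $M_j$, $n_Q\geq m/N$. Each index
assigned to $Q$ comes from a cube that is close to $Q$ and has at most $n_Q$
points. So at most $Nn_Q$ indices are assigned to $Q$. Lemma~\ref{lem:degree}
applies to $Q$ with $D=m/m_0$. It shows that at most $m/(2N)\leq n_Q/2$ points in
$Q$ have degree at most $m/m_0$. Consequently,
\[
\bigl|\{j:M_j\geq m\}\bigr|\leq2N\cdot\bigl|\{a:\deg(a)>m/m_0\}\bigr|.
\]
Sum this over all $m>m_0$. An index $a$ is counted on the right for at most
$m_0\deg(a)$ values of $m$. Therefore
$\sum_{j=1}^n\max\{0,M_j-m_0\}\leq4Nm_0k_*$, and the lemma follows.
\end{proof}

\begin{lemma}
\label{lem:size}
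\emph{ConeScan} examines $O(n+k_*)$ points over all scans, and $|W_1|=O(k_*)$.
\end{lemma}
\begin{proof}
Consider a scan from $\mat{p}_j$. Every point $\mat{p}_a$ that gets past
line~\ref{line:stop} has $c_{aj}\leq(10/9)^2\cdot2\mu<3\mu$. By the maximality of
$M_j$, at most $M_j$ of them have $c_{aj}\leq\rho/(M_j+1)$. Each of the others
adds at least $1/(M_j+1)$ to $B$, so there are at most $\Gamma(M_j+1)+1$ of them.
The scans from $\mat{p}_j$ thus examine $O(M_j)$ points. The first claim follows
from Lemma~\ref{lem:density} with $J=[n]$.

For the second claim, let $J$ be the set of indices $j$ such that $c_{aj}<2\mu$
for some $a\neq j$. Only the scans from these indices insert edges, so it suffices
to show that $|J|=O(k_*)$. An isolated vertex of the optimal graph has dual value
$\mu$. By \eqref{eq:kkt}, the isolated vertices are pairwise at distance at least
$\sqrt{2\mu}$. Hence every isolated vertex in $J$ is within distance $\sqrt{2\mu}$
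of one of the at most $2k_*$ non-isolated vertices. By a volume argument, at most
$3^d$ isolated vertices are that close to any one point. So
$|J|\leq2(3^d+1)k_*$.
\end{proof}

\subsection{Running time}

\begin{theorem}
\label{thm:fixed}
Fix $d$. Consider a \emph{ZHLG} problem for any $n$ points in $\real^d$ with
$\mu>0$ and $\rho\geq0$, where the points are distinct if $\rho=0$. Let $k_*$ be
the number of edges in an optimal solution. In $O(n\log^{d+1}n+k_*\log n)$ time,
\emph{ConeScan} computes a set $W_1$ of $O(k_*)$ edges that contains the support
of every optimal solution. Hence the first call of the solver, which takes
$T(O(k_*))$ time, returns an exact optimum. The hidden constants depend on $d$
only.
\end{theorem}
\begin{proof}
The set $W_1$ does not depend on the choice of $\mat{x}_*$. By
Lemmas~\ref{lem:contain} and~\ref{lem:size}, only the implementation of the scans
remains. For each cone $C$, a linear change of coordinates turns $C$ into an
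orthant. A range tree in these coordinates expresses the set of points in
$\mat{p}_j+C$ as a disjoint union of $O(\log^dn)$ canonical subsets in
$O(\log^dn)$ time. All canonical subsets together have size
$O(n\log^dn)$~\cite[Chapter~5]{BCKO}. The depth order does not depend on the apex,
so we sort every canonical subset in advance in $O(n\log^{d+1}n)$ total time. A
scan merges its sorted lists with a heap. This takes $O(\log^dn)$ time plus
$O(\log n)$ time per examined point. Lemma~\ref{lem:size} gives the stated total.
\end{proof}

The same $W_1$ can be used to initialize SolveNNQ, which then stops at its first
optimality test. Our value of $\Gamma$ is large, but it need not be used. One can
start with budget 1 and double it until no edge is violated. This takes
$O(d\log(2d))$ calls, each on $O(k_*)$ variables and each followed by an
$O(n^2)$-time test.

We finish by supplying a fast solver. Van den Brand et al.~\cite[Theorem~1.1]{BCK}
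compute an exact integral minimum-cost flow deterministically in $m^{1+o(1)}$ time
on a network with $m$ arcs and polynomially bounded integer data. Their method and
that of~\cite{CKL} extend to convex costs. For completeness, we give a direct
reduction to linear costs in the style of iterative refinement~\cite{AKPS}.

\begin{corollary}
\label{cor:flow}
In the setting of Theorem~\ref{thm:fixed}, suppose that $\mu$, $\rho$, and the
coordinates are integers of magnitude $n^{O(1)}$. For any constant $c$, a feasible
solution with gap at most $n^{-c}$ can be computed deterministically in
$(n+k_*)^{1+o(1)}$ time.
\end{corollary}
\begin{proof}
Create a node $o$, and two nodes $i'$ and $i''$ for each $i\in[n]$. Add the arcs
$oi'$ and $i''o$, each with cost $\frac\mu2(y-1)^2$ for a flow $y$. For each
$ij\in W_1$, add the arcs $i'j''$ and $j'i''$, each with cost
$c_{ij}y+\frac\rho2y^2$. All capacities are $2n$. Let $\Phi(\mat{y})$ be the cost
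of a circulation $\mat{y}$. Averaging the flows on $i'j''$ and $j'i''$ gives a
feasible $\mat{x}$, and $2f(\mat{x})\leq\Phi(\mat{y})$ by convexity. Conversely,
$\mat{x}_*$ gives a circulation $\mat{y}_*$ of cost $2f(\mat{x}_*)$. It respects
the capacities because $f(\mat{x}_*)\leq f(0)=\mu n/2$ implies
$w_i\leq1+\sqrt n$. So it suffices to minimize $\Phi$ to within $n^{-c}$.

Let $1/\delta=n^{O(1)}$ be a sufficiently large integer. Let $\psi$ be the
piecewise linear function that agrees with $t^2$ at
$0,\pm\delta,\pm2\delta,\pm4\delta,\ldots$. It is convex, and
$t^2\leq\psi(t)\leq2t^2+\delta^2$. Start with $\mat{y}=0$. In each round, write
$\Phi(\mat{y}+\mat{z})-\Phi(\mat{y})=\sum_e(\gamma_ez_e+q_ez_e^2)$, where
$q_e\in\{\mu/2,\rho/2\}$. Find a circulation $\mat{z}$ that minimizes
$\sum_e(\gamma_ez_e+q_e\psi(z_e))$ subject to the feasibility of
$\mat{y}+\mat{z}$, and add it to $\mat{y}$.

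Representing each linear piece by an arc turns a round into a minimum-cost flow
problem with $O((n+k_*)\log n)$ arcs. If all flows in $\mat{y}$ are multiples of
$\delta$, then the capacities are multiples of $\delta$ and the costs are
multiples of $\delta/2$. After scaling, they are polynomially bounded integers,
and an integral optimum keeps the flows multiples of $\delta$. Comparing $\mat{z}$
with $(\mat{y}_*-\mat{y})/2$ gives
\[
\Phi(\mat{y}+\mat{z})-\Phi(\mat{y}_*)\leq
\frac12\bigl(\Phi(\mat{y})-\Phi(\mat{y}_*)\bigr)+\delta^2\sum_eq_e.
\]
Since $\Phi(0)$ and $\sum_eq_e$ are $n^{O(1)}$, $O(\log n)$ rounds suffice.
\end{proof}

Some restriction on $d$ appears to be necessary. The zero vector is optimal if and
only if the closest pair of points is at distance at least $\sqrt{2\mu}$. Under
the strong exponential time hypothesis, the closest pair problem has no
$n^{2-\varepsilon}d^{O(1)}$-time algorithm for any $\varepsilon>0$~\cite{KM}.

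\section{Analysis for NNLS}
\label{sec:nnls}

For deblurring, a good initial free set is much easier to find. Discarding the
variables outside the set $W_1$ below is a known reduction for non-negative
data~\cite{DLPS}. We only observe that it is output-sensitive.

\begin{proposition}
Suppose that $\mat{A}$ is non-negative with no zero column, and that each row of
$\mat{A}^t\mat{A}$ has at most $D$ non-zero entries. Then
$W_1=\{i:(\mat{A}^t\mat{b})_i>0\}$ contains $\supp(\mat{x}_*)$, and
$|W_1|\leq Dk_*$.
\end{proposition}
\begin{proof}
By the KKT conditions, $(\mat{A}^t\mat{Ax}_*)_i\geq(\mat{A}^t\mat{b})_i$, with
equality for $i\in\supp(\mat{x}_*)$. For such an $i$ the left side is positive, so
$i\in W_1$. Conversely, if $i\in W_1$, the left side is positive, so
$(\mat{A}^t\mat{A})_{j,i}>0$ for some $j\in\supp(\mat{x}_*)$. Each $j$ accounts
for at most $D$ indices $i$.
\end{proof}

A blurring window of $(2\sigma+1)\times(2\sigma+1)$ pixels has
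$D\leq(4\sigma+1)^2$.

For an arbitrary matrix, consider SolveNNQ itself. Let $I$ consist of the $\tau$
most violated variables at $\mat{x}_r$, or all violated variables if there are
fewer. Every variable in $I\cup\supp(\mat{x}_r)$ is free in the next call. Let
$\mat{n}_r$ be the unit vector obtained from $-\nabla f(\mat{x}_r)$ by zeroing the
coordinates outside $I$ and normalizing. It is one of the directions allowed
in~\cite[Theorem~1]{CW}. Let $\mat{y}_r$ minimize $f$ on the ray from $\mat{x}_r$
in direction $\mat{n}_r$.

\begin{proposition}
If $\mat{x}_r$ is not optimal and
$\norm{\mat{x}_r-\mat{y}_r}\geq\norm{\mat{x}_r-\mat{x}_*}/\lambda$, then the next
iteration of \emph{SolveNNQ} multiplies the gap by at most
$1-1/(2\lambda\sqrt{\lceil k_*/\tau\rceil})$.
\end{proposition}
\begin{proof}
Let $\gamma=(\sum_{i\in I}g_i^2)^{1/2}$. The slope of $f$ at $\mat{x}_r$ in
direction $\mat{n}_r$ is $-\gamma$. As $f$ is quadratic,
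\[
f(\mat{x}_r)-f(\mat{x}_{r+1})\geq f(\mat{x}_r)-f(\mat{y}_r)
=\frac\gamma2\norm{\mat{x}_r-\mat{y}_r}
\geq\frac{\gamma}{2\lambda}\norm{\mat{x}_r-\mat{x}_*}.
\]
Let $I_*$ be the set of violated variables in $\supp(\mat{x}_*)$. It splits into
at most $\lceil k_*/\tau\rceil$ groups of size at most $\tau$, so
$\sum_{i\in I_*}g_i^2\leq\lceil k_*/\tau\rceil\gamma^2$. By convexity and the KKT
conditions,
\[
f(\mat{x}_r)-f(\mat{x}_*)\leq-\langle\nabla f(\mat{x}_r),\mat{x}_*\rangle
\leq\sum_{i\in I_*}g_i\,(\mat{x}_*-\mat{x}_r)_i
\leq\gamma\sqrt{\lceil k_*/\tau\rceil}\,\norm{\mat{x}_r-\mat{x}_*}.
\]
Dividing the two bounds proves the claim.
\end{proof}

\section{Conclusion}

The ZHLG problem can be solved with small subproblems without any assumption on
step lengths. In any dimension, the rate of convergence is governed by $\mu/\rho$
and the arboricity of the intermediate graphs. In a fixed dimension, one
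subproblem of asymptotically optimal size gives the exact solution. Since
$k_*\leq|W_1|=O(k_*)$, ConeScan also estimates the sparsity of the solution before
the solver is called.

Our constants grow rapidly with $d$, and the budget needed on real data remains to
be measured. It is open whether Theorem~\ref{thm:fixed} has an analogue in terms
of an intrinsic dimension of the points. Another open problem is to obtain similar
results for the graph of Daitch et al., whose optimality conditions are not of the
form \eqref{eq:kkt}.

\end{document}
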